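# Additive regression on a loop: minimax rates for nearly coincident covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately the effects of two covariates can be separated when the covariates are tied to each other. They are assumed to trace an analytic closed curve along which each has one nondegenerate maximum and one nondegenerate minimum, as a sinusoid and its lagged copy do. We consider the worst-case pointwise risk for contrasts of a Hölder component under Gaussian errors. The minimax risk turns out to be governed by a circle map attached to the design. We find its exact order whenever the rotation number of this map is not a Liouville number, and for sinusoidal covariates uniformly over all lags. The answer is expressed through a continued fraction or through the degeneracy of periodic orbits. For smoothness two it is $n^{-4/5}(\log n)^{6/5}$ in the most regular cases. It can be polynomially slower, and in none of these designs is it $n^{-4/5}$. For smoothness above one half, a linear estimator attains these rates without knowing the curve. For sinusoids with a badly approximable lag, we also find how much phase noise is needed to restore the univariate rate.

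**AMS 2000 subject classifications:** 62G08, 62C20, 37E10.

**Keywords and phrases:** Additive model, concurvity, oracle property, modulus of continuity, rotation number, continued fraction.

## 1. Introduction

We consider estimation of the components of the model

$$Y=m_1(X)+m_2(Z)+\varepsilon \tag{1.1}$$

when $X$ and $Z$ carry almost the same information. Lee, Mammen, Nielsen and Park [12] raised the question of what happens to a partially linear model whose two covariates are identical or nearly so. They treated the identical case. There the data determine only the sum of the components, and they showed that profiling selects the decomposition whose nonparametric part has the least curvature. This leaves open how well the data themselves can separate the components once the covariates differ slightly. If $m_2=\theta g$ with $g$ known, the information for $\theta$ is determined by the single number $\mathrm E\,\mathrm{Var}(g(Z)|X)$. We study the question without this parametric help.

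Our designs are *loops*. That is, $(X,Z)=(\xi(T),\zeta(T))$ for a phase $T$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, where each of $\xi$ and $\zeta$ rises and falls once per period. This is an idealization of two seasonal covariates, or of a periodic input and a delayed response. The basic example is

$$X=\cos (2\pi T),\qquad Z=\cos(2\pi T+\pi\alpha),\qquad 0\le\alpha\le 1/2, \tag{1.2}$$

in which the covariates are identical for $\alpha=0$ and nearly coincide for small $\alpha$.

Let $\iota_1(t)$ be the other phase at which $\xi$ takes the value $\xi(t)$, with $\iota_1(t)=t$ at the two extrema. Define $\iota_2$ from $\zeta$ in the same way, and put $b=\iota_1\circ\iota_2$. For (1.2) we have $b(t)=t+\alpha$. Write $F=m_1\circ\xi$, $G=m_2\circ\zeta$ and $M=F+G$. Since $F\circ\iota_1=F$ and $G\circ\iota_2=G$,

$$F-F\circ b=M-M\circ\iota_2 . \tag{1.3}$$

Thus the regression function reveals the increments of $F$ along the orbits of $b$.

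We show that the dynamics of $b$ determines the minimax risk for pointwise contrasts of $m_1$. Suppose that the loop is analytic with nondegenerate extrema, the errors are Gaussian and the components have Hölder smoothness $s$.

- If $b$ is smoothly conjugate to a rotation, Theorem 1 gives the risk up to constants, for every $n$, in terms of the continued fraction of the rotation number. For an irrational rotation number with Diophantine exponent $\tau$, the best exponent valid for all large $n$ is $2s/(2s+\tau)$. An arithmetic quantity thus takes the place of the dimension.
- If $b$ has periodic orbits but is not periodic, Theorem 2 gives the rate $n^{-2s/(2s+D)}$, where $D$ measures the degeneracy of these orbits. When $D=1$ there is an additional factor $(\log n)^{(2s+2)/(2s+1)}$.

The two theorems cover all such loops except those whose map has a Liouville rotation number and is not smoothly conjugate to a rotation. We leave that case open.

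The central result of additive regression is that one component can be estimated as well as if the others were known. The univariate rate is due to [17], and oracle properties were established in [13, 7, 20]. This theory requires conditions on joint densities, or a positive angle between the component spaces. Exact dependence between components is called concurvity [2]. Loops lie between these two situations. They have no joint density, and in the cases we treat the maximal correlation of $X$ and $Z$ equals one. Nevertheless the components are identified up to constants unless $b$ is periodic.

The deterministic side of (1.3) is classical. Writing a function on a closed curve as $m_1(x)+m_2(z)$ is the Dirichlet problem for the vibrating string. John [9] studied it through the map $b$, and Arnold [1] through small denominators. Stability estimates under arithmetic conditions were given in [5], and the case of hyperbolic periodic orbits appears in the theory of internal waves [4]. In statistics, the closest work we know is that of Johnstone and Raimondo [10] on boxcar deconvolution, where continued fractions govern the rates of a problem that is diagonal in the Fourier basis. Our problem is not diagonal, even for (1.2). Smoothness in $x$ is a stronger restriction near the extrema of $\xi$ than elsewhere, an endpoint effect familiar from polynomial approximation [18]. The rates result from transporting this extra information along the orbits of $b$.

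Section 2 describes the estimator and the main results. Section 3 gives examples. Section 4 treats integrated risk and designs with phase noise. All proofs are in the Appendix.

## 2. Methodology and theory

Fix $s>0$ and put $p=2s+1$. The Hölder norm of a function on $[-1,1]$ is the largest supremum norm of its derivatives of orders $0,\dots,k$, where $k=\lceil s\rceil-1$, plus the Hölder seminorm of its $k$th derivative with exponent $s-k$. For $m=(m_1,m_2)$, let $\|m\|_s$ be the larger of the two norms. We use the following assumptions.

(A1) We observe $n$ i.i.d. copies of $(X,Z,Y)$ from (1.1), where $(X,Z)\in[-1,1]^2$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$. Also $\|m\|_s\le L$. The constants $\sigma$ and $L$ are positive.

(A2) $(X,Z)=(\xi(T),\zeta(T))$, where $T$ has a density on $\mathbb T$ that is bounded away from zero and infinity. The functions $\xi$ and $\zeta$ are real analytic. Each has exactly two critical points, at which its second derivative is nonzero.

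Near a critical point $t_0$ of $\xi$ there is an analytic coordinate $y$ with $\xi=\xi(t_0)\pm y^2$, in which $\iota_1$ is $y\mapsto -y$. Hence $\iota_1$ and $\iota_2$ are analytic involutions, and $b$ is an orientation-preserving analytic diffeomorphism. We write $\mathcal C$ for the set of critical points of $\xi$ and $\zeta$. It has at most four elements.

Components are defined only up to constants, so we estimate contrasts $\Delta(m)=m_1(x)-m_1(x')$. The minimax risk is

$$R_n=\sup_{x,x'}\ \inf_{\tilde\Delta}\ \sup_{\|m\|_s\le L}\mathrm E\big(\tilde\Delta-\Delta(m)\big)^2,$$

where $x$ and $x'$ range over the support of $X$. If $m_2$ were known, this risk would be of order $n^{-2s/p}$ under (A2). We call this the oracle rate.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $s$, $L$, $\sigma$ and the design, but not on $n$. Define the modulus of continuity

$$\omega(\eta)=\sup_{x,x'}\ \sup\big\{\Delta(m):\ \|m\|_s\le1,\ \mathrm E\,(m_1(X)+m_2(Z))^2\le\eta^2\big\}.$$

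**Proposition 1.** *Assume (A1). Then $R_n\asymp\omega(n^{-1/2})^2$, with constants depending only on $L$ and $\sigma$.*

The infimum in $R_n$ allows the estimator to know the design distribution. This knowledge is not needed. Let $\hat w\in\mathbb R^n$ minimize the strictly convex criterion

$$\sup_{\|m\|_s\le1}\Big(\sum_{i=1}^n w_i\big(m_1(X_i)+m_2(Z_i)\big)-\Delta(m)\Big)^2+\sum_{i=1}^n w_i^2, \tag{2.1}$$

and put $\hat\Delta=\sum_i\hat w_iY_i$. This estimator uses only $s$ and the data $(X_i,Z_i,Y_i)$.

**Proposition 2.** *Assume (A1), (A2) and $s>1/2$. Then $\mathrm E(\hat\Delta-\Delta(m))^2\lesssim R_n$, uniformly in $x$, $x'$ and $m$. For the designs (1.2) the constant does not depend on $\alpha$.*

The criterion (2.1) follows [16], and both propositions adapt the theory of linear functionals in [8, 3]. The proof of Proposition 2 uses only the conditional mean and variance of the errors. Our contribution is the evaluation of $\omega$.

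Let $\alpha$ be the rotation number of $b$, that is, its average displacement per iteration modulo one. Reversing the orientation if necessary, we take $\alpha\in[0,1/2]$. Let $1=q_0<q_1<\cdots$ be the denominators of the continued fraction convergents of $\alpha$. If $\alpha$ is rational, this sequence ends with the denominator of $\alpha$, and we set the next term equal to $\infty$. Put $a_j=q_{j+1}/q_j$.

**Theorem 1.** *Assume (A1), (A2) and that $b$ is conjugate to $t\mapsto t+\alpha$ by a $C^\infty$ diffeomorphism. Define $J$ by $q_J^{2p}\le n<q_{J+1}^{2p}$. Then*

$$R_n\asymp n^{-2s/p}\Big(\sum_{0\le j<J}a_j^{s/(s+1)}\Big)^{(2s+2)/p}+\min\Big\{q_J^{-4s},\ \frac{q_{J+1}^2}{n}+\Big(\frac{a_J}{n}\Big)^{2s/p}\Big\}. \tag{2.2}$$

*For the designs (1.2), this holds for all $n\ge1$ and all $\alpha\in[0,1/2]$, with constants that do not depend on $\alpha$.*

For irrational $\alpha$, the Diophantine exponent is

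$$\tau=\limsup_{j\to\infty}\frac{\log q_{j+1}}{\log q_j}\in[1,\infty].$$

It equals one for almost every $\alpha$, and every value in $[1,\infty]$ occurs in every interval. The number $\alpha$ is called Liouville if $\tau=\infty$, and badly approximable if $\sup_ja_j<\infty$; see [11].

By the theorem of Herman and Yoccoz [6, 21], every orientation-preserving $C^\infty$ circle diffeomorphism with irrational rotation number and $\tau<\infty$ is $C^\infty$ conjugate to a rotation. The conjugacy assumption of Theorem 1 is therefore automatic in this case.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\alpha$ be irrational. Then $R_n\to0$, $n^{2s/p}R_n\to\infty$ and*

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac{2s}{2s+\tau}. \tag{2.3}$$

*If $\alpha$ is badly approximable, then $R_n\asymp n^{-2s/p}(\log n)^{(2s+2)/p}$ for $n\ge2$.*

Now let $\alpha$ be rational with denominator $q$, and let $B=b^q$ be the $q$th iterate. If $B$ is the identity, then averaging the first $q$ iterates of a lift of $b$ gives a conjugacy to the rotation. Theorem 1 applies and shows that $R_n$ does not tend to zero.

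Otherwise $B$ has a nonempty finite set of fixed points. At a fixed point $t_*$, let $r(t_*)+1$ be the order of the zero of $B(t)-t$. Thus $r(t_*)=0$ means that $t_*$ is hyperbolic, that is, $B'(t_*)\ne1$. Let $\kappa(t_*)=2$ if the $b$-orbit of $t_*$ meets $\mathcal C$, and $\kappa(t_*)=1$ otherwise. Put

$$D=\max_{t_*}\frac{2r(t_*)+1}{\kappa(t_*)}.$$

We have $\iota_l\circ B\circ\iota_l=B^{-1}$ for $l=1,2$, so $B'=1$ at any fixed point in $\mathcal C$. Hence $\kappa=2$ forces $r\ge1$. It follows that $D=1$ if all fixed points are hyperbolic, and $D\ge3/2$ otherwise.

**Theorem 2.** *Assume (A1), (A2), that $\alpha$ is rational and that $B$ is not the identity. Then, for $n\ge2$,*

$$R_n\asymp\begin{cases}n^{-2s/(2s+1)}(\log n)^{(2s+2)/(2s+1)}&\text{if }D=1,\\[2pt] n^{-2s/(2s+D)}&\text{if }D>1.\end{cases}$$

**Remark 1.** *The oracle rate fails for every design in Theorems 1 and 2. This implies that their maximal correlation equals one. Otherwise $\mathrm{Var}\,F(T)\lesssim\mathrm E M(T)^2$, and the interpolation inequality (A.1) below would give $\omega(\eta)\lesssim\eta^{2s/p}$.*

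**Remark 2.** *The same logarithmic factor arises for two reasons. Near a hyperbolic orbit, $b$ compresses an arc until smoothness controls $F$ on it. A rotation compresses nothing, but it carries the arc close to an extremum of $\xi$, where the projection onto the $x$-axis compresses it. In both cases about $\log n$ arc lengths contribute equally to the error.*

## 3. Examples

Consider first (1.2) with a small lag, $0<\alpha\le n^{-1/(2p)}/2$. Then $J=0$ and $q_1\asymp1/\alpha$, so Theorem 1 gives

$$R_n\asymp\min\Big\{1,\ \frac1{n\alpha^2}+(n\alpha)^{-2s/p}\Big\}.$$

In this range the components can be separated consistently if and only if $n\alpha^2\to\infty$. The term $1/(n\alpha^2)$ is already present when both components are linear. The other term is the univariate rate with the sample size reduced from $n$ to $n\alpha$.

Next let the lag depend on the phase. Take an even analytic function $V$ on $\mathbb T$, and let $\Phi_\vartheta$ be the flow of $\dot t=V(t)$ at time $\vartheta>0$. Put

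$$X=\cos(2\pi T),\qquad Z=\cos\big(2\pi\Phi_\vartheta(T)\big). \tag{3.1}$$

Then $|X-Z|\lesssim\vartheta$. We have $\iota_1(t)=-t$ and $\iota_2=\Phi_{-\vartheta}\circ\iota_1\circ\Phi_\vartheta$. Since $V$ is even, $\iota_1\circ\Phi_{-\vartheta}\circ\iota_1=\Phi_\vartheta$, so $b=\Phi_{2\vartheta}$. If $V$ has zeros, they are the fixed points of $b$, and $r+1$ is the order of the zero. Table 1 lists some consequences for $s=2$.

TABLE 1. *Order of $R_n$ for $s=2$ and a fixed design, as given by Theorems 1 and 2.*

| Design | Dynamics of $b$ | Order of $R_n$ |
|---|---|---|
| (1.2), $\alpha$ rational | periodic | $1$ |
| (1.2), $\alpha$ badly approximable | rotation | $n^{-4/5}(\log n)^{6/5}$ |
| (1.2), $\alpha$ with exponent $\tau$ | rotation | $n^{-4/(4+\tau)+o(1)}$ along the worst subsequence |
| (3.1), $V(t)=\cos (2\pi t)$ | $r=0$, $\kappa=1$ | $n^{-4/5}(\log n)^{6/5}$ |
| (3.1), $V(t)=\sin^2(\pi t)$ | $r=1$, $\kappa=2$ | $n^{-8/11}$ |
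| (3.1), $V(t)=\cos^2(2\pi t)$ | $r=1$, $\kappa=1$ | $n^{-4/7}$ |
| (3.1), $V(t)=\cos^3(2\pi t)$ | $r=2$, $\kappa=1$ | $n^{-4/9}$ |

Every row occurs with $\sup|X-Z|$ arbitrarily small and with maximal correlation one. So neither of these two measures of dependence determines the rate.

## 4. Extensions

We discuss two extensions. The first shows that the exponent in (2.3) is not caused by a few exceptional points. Let $\bar R_n$ be the minimax risk when the squared error of the contrast is integrated over $x$ and $x'$, each with the law of $X$.

**Proposition 3.** *Under the assumptions of Corollary 1 with $s>1/2$, the relation (2.3) also holds for $\bar R_n$.*

We make no such claim for Theorem 2 with $D>1$, where the least favourable functions concentrate near a periodic orbit.

The second extension connects loops with designs that have a joint density. Let

$$X=\cos(2\pi T),\qquad Z=\cos(2\pi T+\pi\alpha+2\pi\delta U), \tag{4.1}$$

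where $T$ and $U$ are independent and uniform on $\mathbb T$ and $[-1,1]$, respectively.

**Theorem 3.** *Assume (A1) and (4.1). The following hold uniformly over $0<\delta\le1/2$ and $n\ge2$. If $\alpha$ is a fixed badly approximable number, then*

$$R_n\asymp n^{-2s/p}+\min\Big\{n^{-2s/p}(\log n)^{(2s+2)/p},\ \frac{\log(1/\delta)}{n\delta}\Big\}.$$

*If $\alpha=0$, then $R_n\asymp n^{-2s/p}+\min\{1,1/(n\delta^2)\}$.*

With a badly approximable lag, the oracle rate therefore holds if and only if $\delta\gtrsim n^{-1/p}\log n$. The noise must exceed the usual bandwidth by a logarithmic factor. Without a lag, the condition is $\delta\gtrsim n^{-1/(2p)}$. For $s=2$ the two thresholds are $n^{-1/5}\log n$ and $n^{-1/10}$. The upper bounds in Theorem 3 use the estimator from the proof of Proposition 1, which knows the design distribution.

## Appendix

We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on $\mathbb T$, $\operatorname{osc}F=\max F-\min F$, and $\langle y\rangle$ for the distance from $y$ to the nearest integer. Under (A2), $\mathrm EM(T)^2\asymp\|M\|_2^2$. By scaling, $\omega(C\eta)\le C\omega(\eta)$ for $C\ge1$, so constant factors in the two constraints that define $\omega$ do not affect its order. Throughout, $0<\eta\le1$.

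If a continuous function $W$ is uniformly within $\beta$ of a polynomial of bounded degree on an interval $I$ of length $h$, then equivalence of norms on polynomials gives

$$\sup_I|W|\lesssim\beta+h^{-1/2}\|W\|_{L_2(I)}. \tag{A.1}$$

If $W$ has bounded Hölder norm, we may take $\beta\asymp h^s$. If also $\|W\|_2\lesssim\eta$, the choice $h=\eta^{2/p}$ gives $\|W\|_\infty\lesssim\eta^{2s/p}$.

### A.1. Proofs of Propositions 1 and 2

Put $\eta=n^{-1/2}$, $\omega=\omega(\eta)$ and $\mu_m=m_1(X)+m_2(Z)$.

For the lower bound, choose $x$, $x'$ and $m$ that satisfy the constraints in $\omega$ and have $\Delta(m)\ge\omega/2$. The sample distributions under $0$ and under $\min(L,\sigma)\,m$ have Kullback–Leibler divergence at most $1/2$. The two-point bound [19, Theorem 2.2] gives $R_n\gtrsim\omega^2$.

For the upper bound, fix $x$ and $x'$. By homogeneity,

$$|\Delta(m)|\le\omega\big(\|m\|_s+\eta^{-1}(\mathrm E\mu_m^2)^{1/2}\big)$$

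for all $m$. Apply the Hahn–Banach theorem on the product of the Hölder space and $L_2$. It yields a function $W(X,Z)$ with

$$\mathrm EW^2\le\omega^2/\eta^2,\qquad|\Delta(m)-\mathrm E(W\mu_m)|\le\omega\|m\|_s .$$

The estimator $n^{-1}\sum_iW(X_i,Z_i)Y_i$ has squared bias at most $L^2\omega^2$ and variance at most $(4L^2+\sigma^2)\omega^2$. This proves Proposition 1.

For Proposition 2, divide $\mathbb T$ into $N=\lceil n^{1/(2\min(s,1))}\rceil$ equal arcs. Since $s>1/2$, Chernoff's inequality shows that, outside an event of probability $O(1/n)$, each arc contains at least $cn/N$ of the $T_i$, for a constant $c>0$. If $\|m\|_s\le1$, then $M$ varies by $O(n^{-1/2})$ on each arc. Outside the exceptional event it follows that

$$\|M\|_2^2\lesssim n^{-1}\sum_iM(T_i)^2+n^{-1}\|m\|_s^2$$

for all $m$. Hence

$$|\Delta(m)|\lesssim\omega\Big(\|m\|_s+\Big(\sum_iM(T_i)^2\Big)^{1/2}\Big).$$

The same Hahn–Banach argument, with $\mathbb R^n$ in place of $L_2$, shows that the minimum of (2.1) is $O(\omega^2)$.

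On the exceptional event the minimum is at most $4$, as is seen by taking $w=0$. Also $\omega^2\gtrsim1/n$, as is seen by taking $m_1$ linear and $m_2=0$. Finally, the conditional mean squared error of $\hat\Delta$ is at most $\max(L^2,\sigma^2)$ times the minimum of (2.1). □

### A.2. Construction of alternatives

Let $u$ be a $C^\infty$ function on $\mathbb T$ that vanishes near $\mathcal C$. Define $m^u$ by

$$m_1^u\circ\xi=u+u\circ\iota_1,\qquad m^u_2\circ\zeta=-u-u\circ\iota_2,$$

with both components equal to zero outside the ranges of the covariates. Put $N(u)=\|m^u\|_s$. The corresponding regression function satisfies $M\circ\iota_2=u\circ b-u$. Also, $m^u_1$ vanishes at the critical values of $\xi$. Therefore

$$u\ge0,\quad N(u)\lesssim1,\quad\|u\circ b-u\|_2\lesssim\eta\qquad\Longrightarrow\qquad\omega(\eta)\gtrsim\max u. \tag{A.2}$$

This construction and the next lemma need only smoothness of $\xi$ and $\zeta$, not analyticity.

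**Lemma 1.** *(i) Suppose that the support of $u$ is at distance at least $d$ from $\mathcal C$, and that $|u^{(l)}|\lesssim\beta w^{-l}$ for $0\le l\le\lceil s\rceil$, where $w\lesssim d\le1$. Then $N(u)\lesssim\beta(wd)^{-s}$.*

*(ii) If finitely many functions $u_i$ have supports of bounded overlap, then $N(\sum_iu_i)\lesssim\max_iN(u_i)$.*

*Proof.* On each monotone branch of $\xi$ we have $d/dx=(1/\xi')\,d/dt$. On the support of $u$ we have $|\xi'|\gtrsim d$, so the $l$th derivative of $1/\xi'$ is $O(d^{-1-l})=O(d^{-1}w^{-l})$. By induction, the $l$th derivative of $m_1^u$ is $O(\beta(wd)^{-l})$. Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ bounds its Hölder norm. The same argument applies to $m_2^u$, which proves (i).

For (ii), each $x$ has at most two preimages. Hence only boundedly many terms contribute at any pair of points. □

**Lemma 2.** *Suppose that $|e_j|\le\beta_j$ and that $e_j$ is supported on a set of measure $O(\mu_j)$. If $\mu_j/\mu_i\lesssim\lambda^{i-j}$ for $j<i$ and some fixed $\lambda<1$, then $\|\sum_je_j\|_2^2\lesssim\sum_j\beta_j^2\mu_j$.*

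*Proof.* For $j\le i$,

$$\Big|\int e_je_i\Big|\lesssim\beta_j\beta_i\mu_j\lesssim(\beta_j\mu_j^{1/2})(\beta_i\mu_i^{1/2})\lambda^{(i-j)/2}.$$

Sum over $i$ and $j$, using $2xy\le x^2+y^2$. □

### A.3. Proof of Theorem 1

Reparametrize the circle so that $b(t)=t+\alpha$. This changes norms only by constants, and $\xi$ and $\zeta$ remain smooth with nondegenerate critical points. For (1.2) no reparametrization is needed, and all constants below are independent of $\alpha$.

We use the following standard facts [11]:

$$\langle q_j\alpha\rangle\le\frac1{q_{j+1}},\qquad\langle k\alpha\rangle\ge\frac1{2q_j}\ \text{ for }0<|k|<q_j,\qquad q_{j+2}\ge2q_j. \tag{A.3}$$

Moreover, $\alpha$ is within $q_j^{-2}$ of a reduced fraction with denominator $q_j$. So every point of $\mathbb T$ is within $2/q_j$ of some $k\alpha$ with $0\le k<q_j$.

Let $\eta=n^{-1/2}$, so that $q_J^p\le1/\eta<q_{J+1}^p$. Put $A=\sum_{j<J}a_j^{s/(s+1)}$ and

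$$h_j=(\eta^2/A)^{1/p}a_j^{1/(s+1)}\quad(j<J),\qquad h_J=(a_J\eta^2)^{1/p}.$$

For $J\ge1$, direct calculation gives

$$\sum_{j<J}h_j^s=\eta\Big(\sum_{j<J}\frac{a_j}{h_j}\Big)^{1/2}=\eta^{2s/p}A^{(s+1)/p},\qquad\sum_{j<J}\frac{h_j^p}{a_j}=\eta^2. \tag{A.4}$$

If $q_{J+1}<\infty$, then also $h_J^s=\eta(a_J/h_J)^{1/2}$. By Proposition 1 it suffices to prove

$$\omega(\eta)\asymp\eta^{2s/p}A^{(s+1)/p}+\min\{q_J^{-2s},\ q_{J+1}\eta+h_J^s\}. \tag{A.5}$$

*Upper bound.* Let $\|m\|_s\le1$ and $\|M\|_2\lesssim\eta$. By (1.3), the function $H=F-F(\cdot+\alpha)$ satisfies $\|H\|_2\lesssim\eta$.

Let $\chi$ be an even $C^\infty$ function that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $S_\nu$ multiply the $k$th Fourier coefficient by $\chi(k/\nu)$. For $\nu\ge1$ put $F_\nu=(S_{2\nu}-S_\nu)F$, and define $H_\nu$ likewise. Then

$$F_\nu(t)=\int_{\mathbb R}F(t-v/\nu)\psi(v)\,dv$$

for a Schwartz function $\psi$ all of whose moments vanish.

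Let $t$ be at distance $d$ from a critical point $t_0$ of $\xi$. Then $|\xi(t-v/\nu)-\xi(t)|\lesssim d|v|/\nu+v^2/\nu^2$. Write $m_1$ as its Taylor polynomial $P$ at $\xi(t)$ plus a remainder. The function $P\circ\xi$ has bounded derivatives of every fixed order, so it contributes $O(\nu^{-2s})$ to $F_\nu(t)$. Bounding the remainder by the Hölder condition, we obtain

$$|F_\nu(t)|\lesssim(d/\nu+\nu^{-2})^s. \tag{A.6}$$

Now let $q_j\le\nu$ and let $t$ be arbitrary. Choose $0\le k<q_j$ with $t+k\alpha$ within $2/q_j$ of $t_0$. We have

$$F_\nu(t)=F_\nu(t+k\alpha)+\sum_{0\le i<k}H_\nu(t+i\alpha).$$

The large sieve inequality [15] states that $\sum_i|Q(t_i)|^2\le(N+1/d)\|Q\|_2^2$ when the trigonometric polynomial $Q$ has its frequencies among $N$ consecutive integers and the points $t_i$ are $d$-separated. By (A.3), our points are $1/(2q_j)$-separated. The Cauchy–Schwarz inequality and (A.6) thus give

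$$\|F_\nu\|_\infty\lesssim(q_j\nu)^{-s}+1_{\{j\ge1\}}(q_j\nu)^{1/2}\|H_\nu\|_2. \tag{A.7}$$

The last term is absent for $j=0$ because then $k=0$.

Fix $K\in\{J,J+1\}$ with $q_K<\infty$. Decompose $F=S_{q_K}F+\sum_\nu F_\nu$, where $\nu$ runs over $q_K,2q_K,4q_K,\dots$. The points $k\alpha$ with $0\le k<q_K$ are $1/(2q_K)$-separated, so

$$\operatorname{osc}S_{q_K}F\lesssim\|H\|_2\Big(\sum_{0<|k|<q_K}\langle k\alpha\rangle^{-2}\Big)^{1/2}\lesssim q_K\eta .$$

For each $\nu$, apply (A.7) with $j(\nu)$ equal to the least $j<K$ such that $q_j\nu h_j\ge1$. Take $j(\nu)=K$ if there is no such $j$. The first terms in (A.7) then sum to $O(\sum_{j<K}h_j^s+q_K^{-2s})$.

If $j(\nu)=j+1$, then $q_{j+1}\nu<a_j/h_j$. So the sum of $q_{j+1}\nu$ over these $\nu$ is at most $2a_j/h_j$. Since $\sum_\nu\|H_\nu\|_2^2\lesssim\eta^2$, we conclude that

$$\operatorname{osc}F\lesssim q_K^{-2s}+q_K\eta+\sum_{j<K}h_j^s+\eta\Big(\sum_{j<K}\frac{a_j}{h_j}\Big)^{1/2}. \tag{A.8}$$

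We have $q_J\eta\le q_J^{-2s}$ and $q_{J+1}^{-2s}\le q_{J+1}\eta$. The better of the two choices of $K$, together with (A.4), gives the upper bound in (A.5).

*Lower bound, first term.* Fix a $C^\infty$ function $0\le\varphi\le1$ supported in $(-1,1)$, with $\varphi(0)=1$. Let $c_0=1/32$. For $q_{j+1}<\infty$, call $t$ *good for $j$* if

$$\operatorname{dist}(t+k\alpha,\mathcal C)\ge c_0/q_j\qquad\text{for all }|k|\le c_0q_{j+1}.$$

Split these $k$ into residue classes modulo $q_j$. By (A.3), the points $k\alpha$ of one class lie in an arc of length at most $2c_0/q_j$. Hence each critical point excludes a set of $t$ of measure at most $4c_0$, and the good set has measure at least $1/2$.

Let $t^*$ be good for $j$, and let $0<h\le1/(q_jq_{j+1})$. With $w=c_0q_jh/2$, define

$$v_{j,h}(t)=\sum_k\Big(1-\frac{|k|}{c_0q_{j+1}}\Big)_+\varphi\Big(\frac{t-t^*-k\alpha}{w}\Big), \tag{A.9}$$

where the bumps are periodized. By (A.3) their supports are disjoint, so $v_{j,h}(t^*)=1$. The supports are at distance at least $c_0/(2q_j)$ from $\mathcal C$. A shift by $\alpha$ changes each coefficient in (A.9) by at most $1/(c_0q_{j+1})$. Hence

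$$|v_{j,h}(\cdot+\alpha)-v_{j,h}|\lesssim1/q_{j+1},\quad\text{with support of measure }O(q_jq_{j+1}h). \tag{A.10}$$

For $j<J$ we have $h_j^p\le a_j\eta^2\le a_jq_{j+1}^{-2p}$, and therefore $h_j\le1/(q_jq_{j+1})$. By averaging over $t^*$, we can choose it so that the set $\mathcal J$ of those $j<J$ for which it is good satisfies

$$\sum_{j\in\mathcal J}h_j^s\ge\frac12\sum_{j<J}h_j^s.$$

Put $u=\sum_{j\in\mathcal J}h_j^sv_{j,h_j}$.

The numbers $q_jq_{j+1}h_j$ are proportional to $q_j^{s/(s+1)}q_{j+1}^{(s+2)/(s+1)}$, so they grow geometrically. Lemma 2, (A.10) and (A.4) give

$$\|u(\cdot+\alpha)-u\|_2^2\lesssim\sum_{j<J}h_j^p/a_j\le\eta^2.$$

To bound $N(u)$, take a smooth partition of unity $(\theta_d)$ on $\mathbb T\setminus\mathcal C$, indexed by dyadic $d\le1$. Choose it so that $\theta_d$ is supported where $d\le\operatorname{dist}(\cdot,\mathcal C)\le4d$ and $|\theta_d^{(l)}|\lesssim d^{-l}$. The product $\theta_dv_{j,h_j}$ vanishes unless $q_jd\ge c_0/8$. When it does not vanish, Lemma 1(i) gives

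$$N(h_j^s\theta_dv_{j,h_j})\lesssim h_j^s(q_jh_jd)^{-s}=(q_jd)^{-s}.$$

The sum over these $j$ is bounded, by (A.3). Lemma 1(ii), applied to the sum over $d$, gives $N(u)\lesssim1$. By (A.2),

$$\omega(\eta)\gtrsim u(t^*)\gtrsim\eta^{2s/p}A^{(s+1)/p}.$$

*Lower bound, second term.* Choose $y\in\mathbb T$ at distance at least $1/8$ from the points $q_Jt$, $t\in\mathcal C$. Let

$$u(t)=\beta\sum_{k\in\mathbb Z}\varphi\big(16(q_Jt-y-k)\big),\qquad\beta=\min\{q_J^{-2s},\,q_{J+1}\eta\}. \tag{A.11}$$

Lemma 1(i), with $w\asymp d\asymp1/q_J$, gives $N(u)\lesssim1$. Also $|u(\cdot+\alpha)-u|\lesssim\beta\langle q_J\alpha\rangle\le\eta$. Hence $\omega(\eta)\gtrsim\beta$, which finishes the proof if $q_{J+1}=\infty$.

Suppose that $q_{J+1}<\infty$. If $h_J>1/(q_Jq_{J+1})$, then $h_J^s=\eta(a_J/h_J)^{1/2}\le q_{J+1}\eta$, so the minimum in (A.5) is at most $2\beta$. Otherwise take $u=h_J^sv_{J,h_J}$, based at a point that is good for $J$. As above, it gives $\omega(\eta)\gtrsim h_J^s$. The minimum in (A.5) is at most $\beta+h_J^s$, so (A.5) follows. □

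### A.4. Proofs of Corollary 1 and Proposition 3

For irrational $\alpha$ we have $J\to\infty$ and $J\lesssim\log n$. Since $a_j\ge1$, (2.2) gives $n^{2s/p}R_n\to\infty$. The first term of (2.2) is

$$O\Big((\log n)^2\big(\max_{j<J}a_j/n\big)^{2s/p}\Big). \tag{A.12}$$

It tends to zero because $a_j\le n^{1/(2p)}$ for $j<J$. The second term is at most $q_J^{-4s}$, so $R_n\to0$. If $\alpha$ is badly approximable, then $J\asymp\log n$ for large $n$ and the second term is of order $n^{-2s/p}$. This gives the last assertion of the corollary.

For the upper bound in (2.3) we may assume $\tau<\infty$. Let $\tau'>\tau$, so that $q_{j+1}\lesssim q_j^{\tau'}$. Put $\bar a=n^{(\tau'-1)/(2s+\tau')}$, and note that $(\bar a/n)^{2s/p}=n^{-2s/(2s+\tau')}$. For $j<J$,

$$a_j\lesssim q_{j+1}^{1-1/\tau'}\le n^{(\tau'-1)/(2p\tau')}\le\bar a,$$

which bounds (A.12). If $q_J^{4s+2\tau'}\ge n$, then $q_J^{-4s}\le n^{-2s/(2s+\tau')}$. Otherwise $q_{J+1}^2/n\lesssim n^{-2s/(2s+\tau')}$ and $a_J\lesssim\bar a$. Thus $R_n\lesssim(\log n)^2n^{-2s/(2s+\tau')}$.

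For the lower bound take $n=\lfloor q_j^{4s}q_{j+1}^2\rfloor$. Then $J=j$ and $R_n\gtrsim q_j^{-4s}$. Letting $j$ run through a sequence along which $\log q_{j+1}/\log q_j\to\tau$ proves (2.3).

For Proposition 3, the minimizer of (2.1) is continuous in $x$, $x'$ and the design points. Integrating the bound of Proposition 2 gives $\bar R_n\lesssim R_n$.

In the coordinates of Section A.3 we have $\iota_1(t+\alpha)=\iota_1(t)-\alpha$. Since $\alpha$ is irrational, $\iota_1(t)+t$ is constant, so $\iota_1$ preserves Lebesgue measure. For $u$ in (A.11), the function $F=u+u\circ\iota_1$ therefore vanishes on a set of measure at least $3/4$. It exceeds $\beta/2$ on a set whose measure is bounded below. The two-point bound for the integrated loss gives $\bar R_n\gtrsim\beta^2$, and $\beta^2=q_j^{-4s}$ along the sequence above. □

### A.5. Proof of Theorem 2

It suffices to consider small $\eta$. Put

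$$h_*=\big(\eta^2/\log(1/\eta)\big)^{1/p},\qquad\omega_*=\eta^{2s/p}\big(\log(1/\eta)\big)^{(s+1)/p}.$$

We show that $\omega(\eta)\asymp\omega_*$ if $D=1$, and that $\omega(\eta)\asymp\eta^{2s/(2s+D)}$ otherwise.

We use two classical facts about an analytic map $B$ that fixes $0$ [14, Sections 8 and 10]. If $B'(0)=\lambda\in(0,1)$, Koenigs' theorem gives an analytic coordinate in which $B(t)=\lambda t$. If $B(t)=t-ct^{r+1}+\cdots$ with $c>0$ and $r\ge1$, the Leau–Fatou theorem gives a bounded complex domain that $B$ maps into itself and that contains a small sector around the positive axis. In that case all iterates $B^k$, $k\ge0$, are holomorphic and uniformly bounded on the discs $|z-t|<c't$, for some $c'>0$ and all small $t>0$.

*Upper bound.* Let $\|m\|_s\le1$ and $\|M\|_2\lesssim\eta$. By (A.1), $\|M\|_\infty\lesssim\eta_0:=\eta^{2s/p}$. By (1.3), $\|F-F\circ b^i\|_\infty\lesssim\eta_0$ for each fixed $i$. The function $H=F-F\circ B$ has bounded Hölder norm and satisfies $\|H\|_2\lesssim\eta$.

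Fix small neighbourhoods of the fixed points of $B$. A bounded number of iterates takes any point into one of them. In each gap between consecutive fixed points, a bounded number of iterates also takes some point of one neighbourhood into the other. It therefore suffices to bound the oscillation of $F$ on each side of each fixed point. Replacing $B$ by $B^{-1}$ and reflecting if necessary, we may assume that the fixed point is $0$ and that $0<B(t)<t$ on a small interval $(0,\rho]$.

Suppose first that $r=0$. Use Koenigs' coordinate and let $h=h_*$. On $[0,h]$ we have $F=P+O(h^s)$, where $P$ is the Taylor polynomial of $F$. By (A.1) for $H$,

$$P(t)-P(\lambda t)=O(h^s+\eta h^{-1/2})\quad\text{on }[0,h].$$

Since $1-\lambda^l\ne0$ for $l\ge1$, the oscillation of $F$ on $[0,h]$ has the same bound.

For $t\in(h,\rho]$, apply (A.1) to $H$ on the intervals $[\lambda^kt,\lambda^kt+h]$ with $k\ge0$ and $\lambda^kt>h$. There are $O(\log(1/h))$ of them, and they have bounded overlap. Summing along the orbit and using the Cauchy–Schwarz inequality, we get

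$$|F(t)-F(0)|\lesssim h^s\log(1/h)+\eta\big(h^{-1}\log(1/h)\big)^{1/2}\lesssim\omega_*.$$

Now suppose that $r\ge1$. Define $\gamma$ and $\beta$ by

$$\beta=\gamma^{\kappa s}=\eta\gamma^{-r-1/2},\qquad\text{so that}\qquad\beta=\eta^{2s/(2s+(2r+1)/\kappa)}\ge\eta_0. \tag{A.13}$$

We claim that, for $t\in[\gamma,\rho]$ and every $k\ge0$ with $B^k(t)\ge t/4$,

$$|F(t)-F(B^kt)|\lesssim\beta\,(\gamma/t)^{\min(s/2,\,1/4)}. \tag{A.14}$$

Since $t-B(t)\asymp t^{r+1}$, we have $k\lesssim t^{-r}$. The images of $[B(t),t]$ under the iterates of $B$ have disjoint interiors, and $\log B'$ is Lipschitz. So the variation of $\log(B^i)'$ on this interval is bounded uniformly in $i$. For $i\le k$ the images have comparable lengths, and hence $(B^i)'\asymp1$ there.

Put $h=c\gamma^{r+1}(\gamma/t)^{1/2}$, with $c$ so small that $I=[t-h,t]\subset[B(t),t]$. The function $W=F-F\circ B^k=\sum_{i<k}H\circ B^i$ then satisfies

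$$\|W\|^2_{L_2(I)}\lesssim k\sum_{i<k}\|H\|^2_{L_2(B^iI)}\lesssim t^{-r}\eta^2.$$

On each of $I$ and $B^kI$, the function $F$ is within $O(h^s)$ of a Taylor polynomial with bounded coefficients. The composition of the second polynomial with $B^k$ is holomorphic and bounded on $|z-t|<c't$. Let $l=\lceil2s\rceil$. By Cauchy's estimates, this composition is within $O((h/t)^l)$ of a polynomial of degree less than $l$ on $I$. Thus (A.1) gives

$$|W(t)|\lesssim h^s+(h/t)^l+\eta(t^{-r}/h)^{1/2}\lesssim\gamma^{2s}(\gamma/t)^{s/2}+\eta\gamma^{-r-1/2}(\gamma/t)^{1/4}.$$

Since $\kappa\le2$, this proves (A.14).

Apply (A.14) repeatedly, each time with $B^k(t)\in[t/4,t/2]$. The bounds are dominated by a geometric series. So every $t\in[\gamma,\rho]$ is taken into $[0,\gamma]$ while $F$ changes by $O(\beta)$.

It remains to bound the oscillation on $[0,\gamma]$. There $F$ is within $O(\beta)$ of a polynomial $Q$ of degree at most $l$. For $\kappa=1$ this is Taylor's theorem. For $\kappa=2$, some $b^i(0)$ with $0\le i<q$ is critical for $\xi$ or for $\zeta$. We have

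$$F=m_1\circ\xi\circ b^i+O(\eta_0)=-m_2\circ\zeta\circ b^i+O(\eta_0),$$

and one of $\xi\circ b^i$ and $\zeta\circ b^i$ varies by only $O(\gamma^2)$ on $[0,\gamma]$. Expanding first the corresponding component and then the inner function gives $Q$, with error $O(\gamma^{2s}+\eta_0)=O(\beta)$.

The points $B^k(\gamma)$ in $[\gamma/4,\gamma]$ have spacing $O(\gamma^2)$. By (A.14), $Q=F(\gamma)+O(\beta)$ at each of them. Choose $l+1$ of these points with mutual distances of order $\gamma$. Lagrange interpolation gives $Q=F(\gamma)+O(\beta)$ on all of $[0,\gamma]$.

Hence $F$ has oscillation $O(\beta)$ on $[0,\rho]$. Taking the maximum over the fixed points proves both upper bounds.

*Lower bound for $D>1$.* Let $0$ be a fixed point at which $D$ is attained, and define $\beta$ and $\gamma$ by (A.13). Put

$$v(t)=\beta\varphi\big((t-2\gamma)/\gamma\big),\qquad u=\sum_{i=0}^{q-1}v\circ b^i.$$

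The support of $u$ is at distance $\gtrsim\gamma^{\kappa-1}$ from $\mathcal C$. So Lemma 1(i) gives $N(u)\lesssim\beta\gamma^{-\kappa s}=1$. The function $u\circ b-u=v\circ B-v$ is $O(\beta\gamma^r)$ and has support of length $O(\gamma)$. Its $L_2$ norm is therefore $O(\eta)$. By (A.2), $\omega(\eta)\gtrsim\beta=\eta^{2s/(2s+D)}$.

*Lower bound for $D=1$.* In this case no periodic point lies in $\mathcal C$. Choose a nonperiodic point $t^*$ whose two-sided $b$-orbit avoids $\mathcal C$. The orbit accumulates only at periodic points, so it has positive distance from $\mathcal C$.

Apply Koenigs' theorem at both ends of the gap that contains $t^*$. It yields $\lambda_+,\lambda_-\in(0,1)$ and a small arc $I$ centred at $t^*$ with the following properties, where $\ell_k=\lambda_+^k$ for $k\ge0$ and $\ell_k=\lambda_-^{|k|}$ for $k<0$:

- The arcs $B^kI$, $k\in\mathbb Z$, are disjoint, and all the arcs $b^iI$ stay at a fixed positive distance from $\mathcal C$.
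- We have $(B^k)'\asymp\ell_k$ on $I$, and $|(B^{-k})^{(l)}|\lesssim\ell_k^{-l}$ on $B^kI$ for $1\le l\le\lceil s\rceil$.

Let $h=h_*$ and $\varphi_w(t)=\varphi((t-t^*)/w)$. Put

$$v=h^s\sum_w\ \sum_{k:\,w\ell_k\ge h}\varphi_w\circ B^{-k},\qquad u=\sum_{i=0}^{q-1}v\circ b^i,$$

where $w$ runs over the dyadic numbers in $[h,|I|/2]$. Then $u(t^*)\gtrsim h^s\log(1/h)\asymp\omega_*$.

By Lemma 1(i), the part of $v$ supported in $B^kI$ has $N$-norm at most a constant times

$$\sum_{w:\,w\ell_k\ge h}h^s(w\ell_k)^{-s}\lesssim1.$$

The same holds after composition with $b^i$, $0\le i<q$. So $N(u)\lesssim1$ by Lemma 1(ii).

For each $w$, the sum over $k$ telescopes in $u\circ b-u=v\circ B-v$. It leaves two bumps of height $h^s$ and width $O(h)$, located in arcs $B^kI$ with $w\ell_k\asymp h$. Each arc receives boundedly many of these bumps. Therefore

$$\|u\circ b-u\|_2^2\lesssim h^p\log(1/h)\lesssim\eta^2,$$

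and (A.2) gives $\omega(\eta)\gtrsim\omega_*$. □

### A.6. Proof of Theorem 3

*Upper bounds.* Let $f_k$ and $g_k$ be the Fourier coefficients of $F(t)=m_1(\cos2\pi t)$ and of $m_2(\cos2\pi t)$. They are real. Put $c_k=\cos(\pi k\alpha)\sin(2\pi k\delta)/(2\pi k\delta)$ for $k\neq0$. By Parseval's identity,

$$\begin{aligned}\mathrm E(m_1(X)+m_2(Z))^2&\ge\sum_{k\ne0}(f_k^2+g_k^2+2c_kf_kg_k)\\&\ge\sum_{k\ne0}(1-c_k^2)f_k^2\gtrsim\sum_{k\ne0}d_kf_k^2,\end{aligned} \tag{A.15}$$

where $d_k=\langle k\alpha\rangle^2+\min(1,k^2\delta^2)$. Suppose that $m$ satisfies the constraints in $\omega(\eta)$, and take $\nu=\eta^{-2/p}$. By (A.6), $\|F-S_\nu F\|_\infty\lesssim\nu^{-s}$. Hence

$$\operatorname{osc}F\lesssim\nu^{-s}+\eta\Big(\sum_{0<k<\nu}d_k^{-1}\Big)^{1/2}\lesssim\eta^{2s/p}+\eta\Big(\sum_{0<k\le1/\delta}d_k^{-1}\Big)^{1/2}.$$

For $\alpha=0$ the last sum is $O(\delta^{-2})$. Together with $\omega\le2$, this gives the stated upper bound.

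Let $\alpha$ be badly approximable. For $k\in[K,2K)$, the points $k\alpha$ are separated from each other and from $0$ by at least a constant times $1/K$. For $K\le1/\delta$ this block therefore contributes at most a constant times

$$\sum_{i\ge1}\big((i/K)^2+K^2\delta^2\big)^{-1}\lesssim1/\delta.$$

Summing over dyadic $K$ gives

$$\omega(\eta)\lesssim\eta^{2s/p}+\eta\big(\delta^{-1}\log(1/\delta)\big)^{1/2}.$$

By (A.15) we also have $\|F-F(\cdot+\alpha)\|_2\lesssim\eta$. This and $\|m\|_s\le1$ are all that the proof of (A.8) used, so $\omega(\eta)\lesssim\omega_*$ as well.

*Lower bounds.* Take $m_2=0$ and let $m_1$ be a bump at the origin of width $\eta^{2/p}/2$ and height $\eta^{2s/p}$. This gives $\omega(\eta)\gtrsim\eta^{2s/p}$. For $\alpha=0$, the pair $m_1(x)=\beta x$, $m_2(z)=-\beta z$ with $\beta=\min(1,\eta/\delta)$ gives the remaining term.

Let $\alpha$ be badly approximable. We may assume that $\eta$ and $\delta$ are below a small constant, since otherwise the first term in the theorem dominates. Put $h=\max(\delta,h_*)$ and $K=\log(1/h)$.

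The number of $j$ with $q_jq_{j+1}h\le1$ is of order $K$. Choose $t^*$ good for at least half of them, relative to the loop (1.2). Summing (A.9) over these $j$, put

$$u=\beta\sum_jv_{j,h},\qquad\beta=\eta(Kh)^{-1/2}.$$

Since $h\ge h_*$, we have $h^pK\gtrsim\eta^2$, that is, $\beta\lesssim h^s$. Thus $N(u)\lesssim1$ as in Section A.3.

We have $|v_{j,h}'|\lesssim1/(q_jh)$, and $v_{j,h}$ has support of measure $O(q_j^2h)$. So Lemma 2 and (A.10) give

$$\|u(\cdot+\alpha)-u\|_2^2\lesssim\beta^2Kh,\qquad\|u'\|_2^2\lesssim\beta^2K/h.$$

The phase noise translates $m_2^u\circ\zeta$ by at most $\delta\le h$. Hence, under (4.1),

$$\mathrm E\big(m^u_1(X)+m^u_2(Z)\big)^2\lesssim\|u(\cdot+\alpha)-u\|_2^2+\delta^2\|u'\|_2^2\lesssim\beta^2Kh=\eta^2.$$

It follows that $\omega(\eta)\gtrsim u(t^*)\gtrsim\eta(K/h)^{1/2}$. This is of order $\omega_*$ if $\delta\le h_*$, and it equals $\eta(\delta^{-1}\log(1/\delta))^{1/2}$ otherwise. Proposition 1 completes the proof. □
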